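# On Detecting Degenerate Vertices in Arrangements and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to detect a degeneracy among $n$ linear constraints in a fixed dimension $d$. Assume the Strong Exponential Time Hypothesis, let $\varepsilon>0$, and let $d$ be large in terms of $\varepsilon$. We prove that no $O(n^{(1-\varepsilon)d})$ algorithm decides whether some $d+1$ of $n$ given hyperplanes in $\mathbb R^d$ have a common point. For half-spaces, when the common point of the boundaries may violate at most $k$ constraints, we exclude time $O((n(k+1))^{(1-\varepsilon)d/2})$. The case $k=0$ is the test for a degenerate vertex of a polytope. Both bounds match known algorithms up to the factor $1-\varepsilon$ in the exponent. The classical reductions from subset-sum problems give about half of these exponents.

## 1. Introduction

**Concurrent Hyperplanes.** Consider the following problem:

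> Given $n$ hyperplanes in $\mathbb R^d$, decide whether some $d+1$ of them have a common point.

For fixed $d\ge2$ it can be solved in $O(n^d)$ time by constructing the arrangement [7]. The planar case is one of the basic problems of Gajentaan and Overmars [12]. The general case is a dual form of *affine degeneracy testing*. For that problem $\Omega(n^d)$ sidedness queries are necessary [10], [8], and the exponent $d$ is conjectured to be optimal for unrestricted algorithms. This conjecture has served as a hardness assumption in robust regression [9] and in linear classification [18].

The standard evidence for unrestricted algorithms is a reduction from $(d+1)$-SUM [8], which asks for $d+1$ of $n$ given numbers with sum zero. It yields an $n^{\Omega(d)}$ bound under the Exponential Time Hypothesis [19]. It cannot yield an exponent above $\lceil(d+1)/2\rceil$, because $(d+1)$-SUM can be solved by meeting in the middle. We close this gap asymptotically under the Strong Exponential Time Hypothesis (SETH), recalled in Section 2.1.

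**Theorem 1.1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $d_0$ such that, for every fixed $d\ge d_0$, no algorithm decides in $O(n^{(1-\varepsilon)d})$ time whether some $d+1$ of $n$ given hyperplanes in $\mathbb R^d$ have a common point. This holds for equations with integer coefficients of absolute value at most $n^d$.*

The common point must lie in $\mathbb R^d$, and not at infinity. Dually, the theorem concerns $d+1$ points on a *nonvertical* hyperplane. It does not cover the version of affine degeneracy testing in which vertical hyperplanes also count.

**Vertices of Small Level.** Matoušek [16] showed how to optimize a feasible linear program in $O(nk^d)$ time when $k\ge1$ constraints may be violated. His algorithm needs a nondegenerate input. In particular, distinct bases must not define the same vertex, and he enforces this by perturbation. We ask what it costs to check for such coincidences in the region where the algorithm works. The *level* of a point is the number of constraints it violates.

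**Problem 1.2.** Given $n$ closed half-spaces in $\mathbb R^d$ whose intersection is a full-dimensional polytope, and an integer $k\geq0$, decide whether some point of level at most $k$ lies on $d+1$ of the bounding hyperplanes.

There are $O(n^{\lfloor d/2\rfloor}(k+1)^{\lceil d/2\rceil})$ vertices of level at most $k$ [6]. Listing them [17], [4] and testing each one takes expected time $(n(k+1))^{d/2+O(1)}$. This is nearly optimal throughout the range of $k$.

**Theorem 1.3.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $d_0$ such that, for every fixed $d\ge d_0$ and every rational $\alpha\in[0,1]$, Problem 1.2 restricted to instances with $k+1=\Theta(n^\alpha)$ cannot be solved in time*
$$O\big((n(k+1))^{(1-\varepsilon)d/2}\big).$$
*This holds for integer coefficients of absolute value at most $n^d$. For $\alpha=0$ one can take $k=0$.*

By polarity, the case $k=0$ also excludes time $O(n^{(1-\varepsilon)d/2})$ for deciding whether a facet of the convex hull of $n$ rational points contains more than $d$ of them. For such convex hull problems, Erickson [8] proved an $\Omega(n^{\lceil d/2\rceil-1})$ bound on sidedness queries, while his subset-sum reduction gives an exponent of about $d/4$.

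**Paper Overview and Related Work.** In Section 2 we express satisfiability by a sum of products over the paths of a shallow network. The sum has far fewer digits than the formula has variables, so we can afford to guess it. In Section 3 each node of the network becomes a coordinate, or a pair of coordinates. Choosing hyperplanes chooses the weights entering the node, and one extra hyperplane checks the guess. The remaining work is to exclude unintended concurrencies.

The packing lemma of Section 2.2 is a multilinear relative of the dimension reductions for inner products due to Williams [22] and Chen [5]. Chinese remaindering and guessing the value come from those papers. Saha, Xu, and Ye [20] extended the resulting quadratic lower bounds to every efficiently constructible superconstant dimension, and we owe to their work the idea of using number fields in such reductions. Fields with split primes have also been used for codes [13]. The construction in Section 3.2 is modeled on deformed products [1].

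Theorem 1.1 also bears on optimization. If each hyperplane is replaced by its two closed half-spaces, then a point lies on $d+1$ hyperplanes exactly when its level is at most $n-d-1$. Hence, under SETH and for large $d$, the exponent in the $O(nk^{d+1})$ bound of [16] for infeasible programs cannot be lowered to $(1-\varepsilon)d$. We claim no priority for this consequence; for recent geometric lower bounds beyond 3SUM-hardness see Fischer [11].

## 2. Formulas as Sums over Paths

### 2.1. The Hypothesis

Algorithms run on a word RAM, and logarithms are binary. SETH [14] states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in $O(2^{(1-\delta)N})$ time. Our reductions are deterministic. With the usual error reduction, they also give lower bounds for randomized algorithms under the randomized version of SETH.

A *$(q,\Delta)$-formula* is a CNF formula in which each clause has between $1$ and $q$ literals and each variable occurs in at most $\Delta$ clauses. By the sparsification lemma [15], [3], SETH implies:

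$(*)$ For every $\delta>0$ there are $q$ and $\Delta$ such that satisfiability of $(q,\Delta)$-formulas cannot be decided in $O(2^{(1-\delta)N})$ time.

### 2.2. Packing Boolean Vectors into Integers

Fix integers $r\ge1$ and $L\ge2$. An *array* is a family of vectors $v_{l,s}\in\{0,1\}^m$, where $1\le l\le L$ and $1\le s\le r$. It is *null* if, for every $l$, the coordinatewise product of $v_{l,1},\dots,v_{l,r}$ is the zero vector. Given a map $\psi:\{0,1\}^m\to\mathbb Z$, the *value* of the array is
$$\sum_{l=1}^L\prod_{s=1}^r\psi(v_{l,s}).$$
We call $\psi$ *separating* if a null array and a non-null array never have the same value.

**Lemma 2.1.** *For every $r$ there is an integer $C_1$ such that the following holds for every fixed $L\geq2$ and all large $m$. There is a separating map $\psi$ with $0\le\psi\le L^{C_1m}$. After $2^{o(m)}$ preprocessing time, one can evaluate $\psi$ in time polynomial in $m$. In the same time one can run a test on integers in $[0,L^{1+C_1rm}]$ that accepts the values of null arrays and rejects the values of non-null arrays.*

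We need the number of digits to be linear in $m$. For this we use a known consequence of the Golod–Shafarevich theorem.

**Fact 2.2** (see, e.g., [21]). *There is an integer $\rho\geq1$ such that, for every power of two $\mu\ge2$, there is a totally real number field of degree $\mu$ and discriminant at most $\rho^\mu$ in which the prime $2$ splits completely.*

These fields are taken from an infinite unramified $2$-tower, split at the real places and above $2$, over a real quadratic field whose discriminant is a product of sufficiently many primes congruent to $1$ modulo $8$.

Let $\mathcal O$ be the ring of integers of such a field. Its $\mu$ real embeddings make it a lattice in $\mathbb R^\mu$.

**Lemma 2.3.** *Every $x\in\mathbb R^\mu$ is within $\ell_\infty$-distance $4\rho$ of $\mathcal O$.*

*Proof.* The dual lattice $\mathcal O^*$ is the inverse different, so every nonzero $\xi\in\mathcal O^*$ satisfies $\prod_i|\xi_i|\ge\rho^{-\mu}$. Put
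$$\varphi(t)=\Big(\frac{\sin2\pi\rho t}{2\pi\rho t}\Big)^2,\qquad \Phi(\xi)=\prod_i\varphi(\xi_i).$$
The norm bound gives $\Phi(\xi)\le(2\pi)^{-2\mu}$ for nonzero $\xi\in\mathcal O^*$. It also shows that each half-open cube of the grid $\rho^{-1}\mathbb Z^\mu$ contains at most one point of $\mathcal O^*$. Hence
$$\sum_{\xi\in\mathcal O^*}\Phi(\xi)\le\Big(2+2\sum_{j\ge1}(2\pi j)^{-2}\Big)^\mu\le3^\mu,$$
and therefore $\sum_{\xi\ne0}\Phi(\xi)^2\le(3/(4\pi^2))^\mu<1$.

Let $f$ be the fourfold convolution of the uniform density on $[-\rho,\rho]^\mu$. It is continuous, it is supported in $[-4\rho,4\rho]^\mu$, and its Fourier transform is $\Phi^2$. By Poisson summation, $\sum_{\theta\in\mathcal O}f(x-\theta)$ is a positive multiple of
$$1+\sum_{\xi\ne0}\Phi(\xi)^2\cos2\pi\langle\xi,x\rangle>0.$$
So $f(x-\theta)\ne0$ for some $\theta\in\mathcal O$. □

*Proof of Lemma 2.1.* We first show that, for every $m\geq1$, a separating map with $|\psi|\le L^{C_0m}$ exists, where $C_0$ is an integer depending only on $r$.

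Take a field from Fact 2.2 with $m\le\mu\le2m$, and a power of two $Q$ with $L<Q\le2L$. Since $2$ splits completely, there is a ring isomorphism $\mathcal O/Q\mathcal O\cong(\mathbb Z/Q)^\mu$. By Lemma 2.3, scaled by $Q$, every residue class has a representative whose conjugates have absolute value at most $B=4\rho Q$. For $v\in\{0,1\}^m$, let $\theta(v)$ be such a representative of the class $(v,0,\dots,0)$.

For an array put $\Theta=\sum_l\prod_s\theta(v_{l,s})$. For $c\le m$, the $c$th component of $\Theta$ modulo $Q$ counts the indices $l$ whose product vector has a $1$ in coordinate $c$. This count is less than $Q$, so the array is null if and only if $\Theta\in Q\mathcal O$.

Let $\Theta$ and $\Theta'$ belong to a null and a non-null array. Then $\Theta-\Theta'$ is a nonzero algebraic integer whose conjugates have absolute value at most $H=2LB^r$. Fix one real embedding. Since the norm is a nonzero integer, $|\Theta-\Theta'|\ge H^{1-\mu}$ in this embedding.

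Set $R=rH^\mu$ and $\psi(v)=\lfloor R\,\theta(v)\rfloor$. Then $|\psi|\le RB\le L^{C_0m}$, and the value of an array differs from $R^r\Theta$ by at most $Lr(RB)^{r-1}$. The values of our two arrays thus differ by at least
$$R^rH^{1-\mu}-2Lr(RB)^{r-1}=rR^{r-1}(H-2LB^{r-1})>0.$$

To obtain an algorithm, we use this existence statement only for short vectors. Let $m_0=\lceil\frac12\log m\rceil$. Find a separating map $\psi_0$ on $\{0,1\}^{m_0}$ with $|\psi_0|\le L^{C_0m_0}$ by exhaustive search, and tabulate the values of its null arrays. There are $2^{O(\sqrt m\log m)}$ candidate maps, and each can be checked in time polynomial in $m$. Values under $\psi_0$ have absolute value at most $V=L^{1+C_0rm_0}$.

Cut each $v\in\{0,1\}^m$ into $\lceil m/m_0\rceil$ blocks of length $m_0$, padding with zeros. Assign to the block positions distinct primes in the interval $(2V,(2V+m)^2]$; for large $m$ there are enough. Let $\psi(v)$ be the least nonnegative integer congruent, modulo each prime, to $\psi_0$ of the corresponding block. Since $m\le4^{m_0}$, each prime is at most $L^{O(m_0)}$, with a constant depending only on $r$. Hence $\psi\le L^{C_1m}$.

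The value of an array under $\psi$ determines, through its residues, the value under $\psi_0$ of each array of blocks. The array is null exactly when all arrays of blocks are null, and this can be looked up in the table. □

### 2.3. A Layered Network

For integers $r\ge1$ and $u\ge2$, the *network* has a source $0$ and $D=ru^2$ *nodes* $1,\dots,D$. The nodes form $r$ layers, each a $u\times u$ grid of cells. The source has an edge to every node of the first layer. A node in a later layer has an edge from each of the $2u-1$ nodes of the preceding layer that share its row or its column.

Given integer weights $\omega_{ij}$ on the edges $j\to i$, define
$$F_0=1,\qquad F_i=\sum_{j\to i}\omega_{ij}F_j,\qquad F=\sum_{i\text{ in layer }r}F_i .$$
Thus $F$ is the sum, over all paths from the source to the last layer, of the product of the weights on the path.

**Proposition 2.4.** *For all $q,\Delta$ and $\delta\in(0,1)$ there are constants $r$ and $C$ with the following property. Fix any $u\ge2$, and consider a $(q,\Delta)$-formula with $N$ variables, $N$ large. There is an explicit integer $b$ with*
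$$N\le Db\le N/(1-\delta)+D$$
*such that, for any splitting $b=b_1+b_2$, one can compute the following in $O(2^{Cbu\log u})$ time:*

- *a positive integer $\Lambda\le2^{Cbu\log u}$ and a set $\mathcal A$ of residues modulo $\Lambda$;*
- *for every edge $j\to i$, integers $\psi_{ij}(a)$ and $\psi'_{ij}(a')$ in $[0,4^{-b}\Lambda/2]$, indexed by $a\in\{0,1\}^{b_1}$ and $a'\in\{0,1\}^{b_2}$.*

*The formula is satisfiable if and only if one can choose a pair $(a_i,a'_i)$ at every node $i$ so that the weights*
$$\omega_{ij}=\psi_{ij}(a_i)+\psi'_{ij}(a'_i)$$
*give $F\bmod\Lambda\in\mathcal A$.*

We call such a choice *accepting*.

*Proof.* Greedily partition the variables into $\chi=q\Delta$ classes so that no clause has two variables in one class. Put
$$r=\lceil2\chi/\delta\rceil,\qquad b=\big\lceil N/((r-2\chi)u^2)\big\rceil .$$
This gives the stated bounds on $Db$.

Store the variables in the nodes, at most $b$ per node. Give each class its own run of as few consecutive layers as possible, followed by one empty layer. This uses at most $N/(u^2b)+2\chi\le r$ layers. Any two variables of a clause are now at least two layers apart. Divide the variables of each node into a first part of size at most $b_1$ and a second part of size at most $b_2$. We read $a_i$ and $a_i'$ as truth assignments to these parts.

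Next we give each clause a *route*, a path from the source to the last layer through all nodes holding its variables. The route starts in the cell of the earliest variable and stays in that cell until it reaches the variable. In the following two steps it moves to the cell of the next variable, first within a row and then within a column. It waits there for that variable's layer, and continues in the same way. After the last variable it stays in its cell.

Every node of a route has the same row index as some variable of the clause. At most $rub$ variables have a given row index, so at most $\Delta rub$ routes pass through any node. We can therefore color the clauses greedily with $m=\Delta r^2ub$ colors so that routes of one color share no node.

Replace every edge by two parallel copies. A route enters a node along the second copy if its clause has a variable in the second part of that node, and along the first copy otherwise. Define $v_{ij}(a)\in\{0,1\}^m$ as follows. Its coordinate $c$ is $1$ exactly when some clause of color $c$ uses the first copy of $j\to i$ and has no literal made true by assigning $a$ to the first part of $i$. Define $v'_{ij}(a')$ likewise, using the second copy and the second part.

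Fix a choice at every node. In the doubled network, consider a path from the source to the last layer, and the coordinatewise product of its $r$ edge vectors. If coordinate $c$ of the product is $1$, every edge of the path lies on a route of color $c$. Consecutive edges share a node, so this is one route throughout, and its clause is false. Conversely, the route of a false clause has a nonzero product.

Let $L\le(2u)^{2r}$ be the number of these paths. We have shown that their edge vectors form an array which is null exactly when the assignment satisfies the formula.

Apply Lemma 2.1 and put $\psi_{ij}(a)=\psi(v_{ij}(a))$ and $\psi'_{ij}(a')=\psi(v'_{ij}(a'))$. The value of the array is then $F$. With $W=L^{C_1m}$ we have $0\le F\le LW^r$. Let $\Lambda=2\cdot4^bLW^r$, and let $\mathcal A$ consist of the integers in $[0,LW^r]$ accepted by the test. Then $\log\Lambda=O(bu\log u)$, with a constant independent of $u$, and the time bound follows. □

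The geometric constructions add auxiliary terms to the recurrence for $F_i$. The next lemma shows that $F$ can still be recovered. Let $I(i)$ consist of $0$ and all $j$ with $j\to i$, and put $\omega_{i0}=0$ for $i$ outside the first layer.

**Lemma 2.5.** *Let $M$ be a positive multiple of $\Lambda$. Suppose that $y_0=1$ and $y_i=\sum_{j\in I(i)}\gamma_{ij}y_j$ for all nodes $i$, where each $M\gamma_{ij}$ is an integer congruent to $\omega_{ij}$ modulo $\Lambda$. Then $M^r(y_1+\dots+y_D)$ is an integer congruent to $F$ modulo $\Lambda$.*

*Proof.* For $i$ in layer $s$ we have $M^sy_i=\sum_j(M\gamma_{ij})(M^{s-1}y_j)$. By induction on $s$, this is an integer congruent to $F_i$. If $s<r$, then $M^ry_i$ is divisible by $\Lambda$. □

## 3. Geometric Constructions

We fix $q,\Delta,\delta,u$ and take the data of Proposition 2.4. In Sections 3.1 and 3.2,  constants in the $O(\ )$ notation may depend on $D$, and $b$ is assumed large in terms of $D$. Each construction gives one instance for every number $T$ in a set of *targets*. The formula is satisfiable exactly when at least one instance has a positive answer.

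### 3.1. Concurrent Hyperplanes

We work in $\mathbb R^D$ and write affine functions as linear forms in $y_0=1,y_1,\dots,y_D$. Each node gets a family of $2^b$ hyperplanes, and there is one extra hyperplane. We must ensure that $D+1$ hyperplanes can meet only if they consist of the extra one and one from each family. To this end, each family is placed very close to a short arc of a generic polynomial curve.

**Generic Forms.** Introduce parameters $c_{ijt}$ for all nodes $i$, all $j\in I(i)$, and $0\le t\le2u$. Put
$$\lambda_{i,0}=-y_i+\sum_{j\in I(i)}c_{ij0}\,y_j,\qquad
\lambda_{i,t}=\sum_{j\in I(i)}c_{ijt}\,y_j\quad(t\ge1).$$
The equations $\lambda_{i,0}=0$ form a triangular system. Let $T_0$ be the sum $y_1+\dots+y_D$ at its solution; this is a polynomial in the $c_{ij0}$. Put
$$\lambda_*=y_1+\dots+y_D-T_0y_0,\qquad S_0=\{\lambda_{1,0},\dots,\lambda_{D,0},\lambda_*\}.$$

For a set $S$ of these forms, let $J(S)$ be the set of indices $j\ge1$ for which $y_j$ occurs in the definition of some member of $S$. Call $S$ *deficient* if $|J(S)|<|S|$, and a *circuit* if it is deficient and inclusion-minimal with this property. A circuit has $|J(S)|=|S|-1$, so its coefficient matrix on the columns $J(S)\cup\{0\}$ is square.

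**Lemma 3.1.** *The parameters can be given nonzero integer values so that the matrix of every circuit other than $S_0$ is nonsingular.*

*Proof.* It suffices to show that each of these finitely many determinants is a nonzero polynomial in the parameters.

No proper subset of $S_0$ is deficient, since $y_i$ occurs in $\lambda_{i,0}$ and all $D$ variables occur in $\lambda_*$. Hence a circuit $S\ne S_0$ contains some $\lambda_{i,t}$ with $t\ge1$. The parameter $c_{i0t}$ appears in just one entry of the matrix of $S$. Up to sign, its cofactor is the minor with rows $S\setminus\{\lambda_{i,t}\}$ and columns $J(S)$.

By the minimality of $S$ and Hall's theorem, these rows can be matched with distinct variables occurring in them. So there is a nonsingular real matrix whose nonzero entries are exactly at the positions of occurrence. If the row of $\lambda_*$ is present, scale the columns to make its entries equal to $1$. Then scale each row of the form $\lambda_{j,0}$ to make its entry in column $j$ equal to $-1$. All other nonzero entries correspond to distinct parameters. Thus the minor is nonzero for some parameter values. □

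Fix such values; they do not depend on the formula. Fix also $\sigma\in(0,1)$ such that these matrices remain nonsingular when each entry is changed by at most $\sigma$.

**The Instances.** Use any splitting of $b$. Number the pairs $(a,a')$ by $e=1,\dots,2^b$, and write $\omega_{ij}(e)$ for the corresponding weights. Let $\tau=4^{-b}$ and $M=\tau^{-2u}\Lambda$. The $i$th family consists of the zero sets of
$$h_{i,e}=\sum_{t=0}^{2u}(\tau e)^t\lambda_{i,t}+\frac1M\sum_{j\in I(i)}\omega_{ij}(e)\,y_j,\qquad e=1,\dots,2^b .$$
The extra hyperplane is $y_1+\dots+y_D=T$. A number $T$ is a target if $|T-T_0|\le\sigma$ and $M^rT$ is an integer whose residue modulo $\Lambda$ is in $\mathcal A$. There are at most $2M^r+1$ targets.

**Lemma 3.2.** *Let $T$ be a target. Any $D+1$ of these hyperplanes with a common point consist of the extra hyperplane and one hyperplane from each family.*

*Proof.* Take distinct indices $e_0,\dots,e_t$, where $0\le t\le2u$, and put $x_p=\tau e_p$. Consider the divided difference
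$$\sum_{p=0}^t\frac{h_{i,e_p}}{\prod_{p'\ne p}(x_p-x_{p'})}. \tag{1}$$
The divided difference of order $t$ of a monomial $x^s$ is $0$ for $s<t$ and $1$ for $s=t$. For $s>t$ it is $O(2^{-b})$, because $0<x_p\le2^{-b}$. The terms containing $\omega_{ij}$ contribute at most
$$(t+1)\,\tau^{-t}\,4^{-b}\Lambda/M=O(4^{-b})$$
to each coefficient. Thus (1) differs from $\lambda_{i,t}$ by at most $\sigma$ in the coefficients indexed by $I(i)$, and agrees with it elsewhere. For $t=1$ this also shows that the members of a family are distinct.

Suppose that $D+1$ hyperplanes pass through a point $y$, with $n_i$ of them from family $i$, and that the conclusion fails. We define a deficient set of forms.

- If some $n_i\ge2u+1$, take $\lambda_{i,1},\dots,\lambda_{i,2u}$. These involve at most $2u-1$ variables besides $y_0$.
- Otherwise, take all $\lambda_{i,t}$ with $t<n_i$, and add $\lambda_*$ if the extra hyperplane is used. This set has $D+1$ members and differs from $S_0$.

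In either case the set contains a circuit $S\ne S_0$. Replace each $\lambda_{i,t}\in S$ by the form (1) built from $t+1$ of our hyperplanes. Replace $\lambda_*$, if present, by $y_1+\dots+y_D-Ty_0$. The new forms involve only the columns $J(S)\cup\{0\}$, and their matrix is nonsingular by the choice of $\sigma$. But they all vanish at a vector with $y_0=1$, a contradiction. □

Choosing one hyperplane from each family gives a triangular system, and its unique solution satisfies the assumptions of Lemma 2.5. If this point lies on the extra hyperplane for a target $T$, then $F\equiv M^rT\pmod\Lambda$, so the choice is accepting.

Conversely, take an accepting choice and let $T$ be the coordinate sum of its solution. The coefficients of the system are within $O(2^{-b})$ of those of the $\lambda_{i,0}$, so $|T-T_0|\le\sigma$. By Lemma 2.5, $T$ is a target.

Together with Lemma 3.2, this proves that the formula is satisfiable if and only if, for some target, $D+1$ of the $D2^b+1$ hyperplanes have a common point.

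### 3.2. Vertices of Level at Most $k$

Now we work in $\mathbb R^{2D}$, with coordinates $(y_i,z_i)$ for each node $i$. Given $\alpha$, put $b_2=\lfloor\alpha b/(1+\alpha)\rfloor$ and $b_1=b-b_2\geq b_2$. Set
$$\kappa=2^{b_2},\qquad G=2^{b_1-b_2},\qquad k=2D(\kappa-1),$$
$$E=D+1,\qquad X=4E(k+1),\qquad Y=(2G+1)X.$$

**A Planar System.** The system depends on real numbers $\pi_{g,t}$ with $|\pi_{g,t}|\le1/(8D)$, where $1\le g\le2G$ and $0\le t\le k$. Let $\beta_g$ be $0$ for odd $g$ and $1$ for even $g$. Define $s_1=0$ and $s_{g+1}=s_g+gX+\beta_g$. The constraints on $(y,z)$ are:

- for each $g$, a *bundle* of $k+1$ half-planes
$$z\ge gy-s_g-Et-(-1)^g\pi_{g,t},\qquad 0\le t\le k;$$
- the *walls* $y\ge1-Et$ and $y\le2GX+1+Et$, for $0\le t\le k$;
- a *cap* $z\le Z$.

Here $Z=O(4^b)$ is an integer chosen so that, for all allowed $\pi_{g,t}$, the line $z=Z$ is strictly above all bundle lines in the strip $|y|\le Y$.

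The lines of a bundle are parallel and distinct, and they descend as $t$ grows. Line $t$ of bundle $g$ meets line $t'$ of bundle $g+1$ at
$$y=gX+\beta_g+E(t'-t)-(-1)^g(\pi_{g,t}+\pi_{g+1,t'}). \tag{2}$$
We call this crossing *good* if $g$ is odd.

**Lemma 3.3.**

(i) *A point of level at most $k$ in the planar system has $|y|\le Y$ and lies on at most two boundary lines.*

(ii) *If it lies on two, then it is a good crossing, or $y$ is within $1/(4D)$ of an integer congruent to $1$ modulo $E$.*

(iii) *The crossing (2) has level $t+t'$.*

*Proof.* A point with $|y|>Y$ violates $k+1$ walls.

By (2), all crossings of bundles $g$ and $g+1$ satisfy $|y-gX|<X/4$. For $y\ge gX+X/4$, the whole bundle $g+1$ therefore lies strictly above the whole bundle $g$. For $y\le gX-X/4$ it lies strictly below. A point below a whole bundle has level greater than $k$. Hence a point of level at most $k$ on lines of two bundles $g<g'$ satisfies
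$$(g'-1)X-X/4<y<gX+X/4 .$$
This forces $g'=g+1$, and such a point is on no wall and not on the cap. Any other point of level at most $k$ lies on at most one wall and at most one further line. This proves (i).

Part (ii) follows from (2) for even $g$, and from the positions of the walls.

At the crossing (2), the same comparisons place all other bundles below the point, and the walls and the cap are satisfied. The violated constraints are the first $t$ of bundle $g$ and the first $t'$ of bundle $g+1$. This proves (iii). □

**The Instances.** Identify $\{0,1\}^{b_2}$ with the residues modulo $\kappa$. Identify $\{0,1\}^{b_1}$ with the pairs consisting of a number $p\in\{1,\dots,G\}$ and such a residue. Impose the planar system on each pair $(y_i,z_i)$, with $y_0=1$ and
$$\pi_{2p-1,t}=\frac1\Lambda\sum_{j\to i}\psi_{ij}(p,\,t\bmod\kappa)\,y_j,\qquad
\pi_{2p,t}=\frac1\Lambda\sum_{j\to i}\psi'_{ij}(t\bmod\kappa)\,y_j .$$
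The resulting constraints are half-spaces in $\mathbb R^{2D}$.

If $|y_j|\le Y$ for all $j\to i$, then $|\pi_{g,t}|\le2uY4^{-b}\le1/(8D)$, since $Y=O(2^b)$. By induction over the layers, Lemma 3.3 therefore applies at every node, for every point of level at most $k$.

The intersection of these half-spaces is bounded. It has an interior point, obtained by satisfying the planar systems strictly, one layer after another. Add a closed half-space that contains this point and has boundary $y_1+\dots+y_D=T$. The intersection remains a full-dimensional polytope. The number of constraints is $n=\Theta(2^{b_1})$, and
$$k+1=\Theta(2^{b_2})=\Theta(n^\alpha),\qquad n(k+1)=\Theta(2^b).$$
For $\alpha=0$ we have $k=0$.

A number $T$ is a target if it meets three conditions:

- $|T|\le DY$;
- $T$ is within $1/4$ of a multiple of $E$;
- $\Lambda^rT$ is an integer whose residue modulo $\Lambda$ is in $\mathcal A$.

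There are $O(2^b\Lambda^r)$ targets.

Let $T$ be a target, and suppose that a point of level at most $k$ lies on $2D+1$ boundaries. By Lemma 3.3(i), it lies on two boundaries from each node and on the extra boundary. By (2) and Lemma 3.3(ii), $T$ is within $1/4$ of an integer congruent modulo $E$ to the number of nodes that are not at a good crossing. This number is less than $E$, so it is zero.

The good crossing at node $i$ specifies a pair $(a_i,a_i')$, and (2) gives
$$y_i\in E\mathbb Z+\frac1\Lambda\sum_{j\to i}\big(\psi_{ij}(a_i)+\psi'_{ij}(a'_i)\big)y_j . \tag{3}$$
By Lemma 2.5 with $M=\Lambda$, these pairs form an accepting choice.

Conversely, take an accepting choice. Layer by layer, put $(y_i,z_i)$ at the good crossing that represents $(a_i,a'_i)$ with $t,t'<\kappa$. By Lemma 3.3(iii), the resulting point violates at most $2D(\kappa-1)=k$ constraints of the planar systems. By (3) and Lemma 2.5, $T=y_1+\dots+y_D$ is a target. In the instance for this target, the point has level at most $k$ and lies on $2D+1$ boundaries.

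### 3.3. The Running Time

*Proof of Theorems 1.1 and 1.3.* Put $\delta=\varepsilon/4$. Take $q,\Delta$ from $(*)$ and then $r,C$ from Proposition 2.4. None of these depends on $d$ or $\alpha$.

Let $d'=d$ for Theorem 1.1 and $d'=d/2$ for Theorem 1.3. Set $u=\lfloor\sqrt{d'/r}\rfloor$, so that $D\le d'$ and $D/d'\to1$ as $d\to\infty$.

We raise the dimension of the instances to exactly $d$ by adding coordinates. For each new coordinate $x$, add the hyperplane $x=0$ in the first construction, or the constraints $0\le x\le1$ in the second. The dimension and the maximum number of incident boundaries both grow by one, so the answer is preserved.

In both constructions the targets number $O(2^{C'bu\log u})$ and can be listed within that time, where $C'$ is independent of $u$ and $\alpha$. After clearing denominators, the coefficients obey a bound of the same form. Since $n\ge2^{b/2}$ and $u\log u=o(d)$, they have absolute value at most $n^d$ when $d$ is large and $b$ is large in terms of $d$.

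Suppose that an algorithm excluded by either theorem exists. Then each instance can be built and solved in $O(2^{(1-\varepsilon)d'b})$ time. Choose $d_0$ so that, for all $d\ge d_0$,
$$C'u\log u+(1-\varepsilon)d'\le(1-2\delta)D .$$
Running the algorithm for all targets decides satisfiability in time
$$O\big(2^{(1-2\delta)Db}\big)=O\big(2^{(1-2\delta)N/(1-\delta)}\big)=O\big(2^{(1-\delta)N}\big),$$
which contradicts $(*)$. □

## 4. Discussion

The main remaining question is whether Theorem 1.1 extends to general position in the projective sense. In our instances the normals of each family lie in a subspace of dimension at most $2u$, so many hyperplanes meet at infinity. This sparse triangular structure is also what keeps the set of targets small, and we do not see how to dispense with it.

The threshold $d_0$ is not explicit, because SETH gives no rate at which $q$-SAT becomes hard. In particular, we prove nothing about three concurrent lines in the plane. There are known obstacles to deriving superlinear bounds from SETH for problems such as 3SUM [2], so a bound in a specified small dimension may need a different hypothesis.

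Finally, our results leave room for an algorithm for concurrent hyperplanes with running time $O(n^{d-f(d)})$, where $f(d)$ tends to infinity and $f(d)=o(d)$. It would be interesting to find one.
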